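# Bounded Pairwise Distance via a Single Hitting Set Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of adding the fewest links to an n-node network so that its diameter becomes at most d. Any missing link may be added, and all links have unit cost and unit length. Dodis and Khanna obtained an O(log n log d)-approximation by rounding a linear program. Bilò, Gualà and Proietti later improved the ratio to O(log n).

We give a short, self-contained proof of the O(log n) bound, and hence of the Dodis–Khanna theorem. The algorithm reads one Hitting Set instance off the distance matrix, solves it greedily, and joins the endpoints of the chosen links to a fixed node. The same proof covers directed networks and any k node pairs with individual distance requirements of at most d_max, where the ratio is 3(1 + ln(k·d_max)).

## 1 Introduction

This paper concerns the following network design problem with unit costs and unit lengths.

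**PROBLEM:** Pairwise Diameter

**INSTANCE:** A directed or undirected graph G = (V, E) on n vertices, a set of k ordered pairs of distinct vertices, and a positive integer d(u,v) for each of these pairs (u,v).

**GOAL:** Find a smallest set F of missing edges such that, for each given pair, the graph G + F has a path from u to v with at most d(u,v) edges.

We write OPT for the optimum and d_max for the largest requirement. The **Diameter-d** problem is the case in which all pairs are given and every requirement equals d.

**Related Work:** Li, McCormick and Simchi-Levi [4] showed that Diameter-d is NP-hard. The main algorithmic theorem of Dodis and Khanna [2, Theorem 3.1] is an O(log n log d)-approximation for it. They also state the ratio O(log k log d_max) for the general problem above [2, Remark 3.5].

Their proof first restricts attention to paths that use either one new edge or two new edges meeting at a hub. It models these paths by a linear program, built on a recursively constructed "covering family" of pairs of distance ranges. A fractional optimum is then either rounded at random or used to define a Hitting Set instance that is solved greedily.

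The closest later work is by Bilò, Gualà and Proietti [1], and the ratio O(log n) for Diameter-d is due to them. As far as we recall, their algorithm also uses greedy set cover. We could consult the statement of their result but not its proof. We therefore compare individual steps only with [2], and cannot exclude overlap with [1].

**Our Results:** We prove that Pairwise Diameter can be approximated within 3(1 + ln(k·d_max)), and within 3 + 9 ln n. These bounds imply all the ratios above. The proof needs no restricted problem, linear program, covering family or rounding, and it invokes no outside result.

The simplification comes from a change of quantifier. Suppose u is a steps from an edge into the hub, and v is b steps beyond an edge out of it. The route through the hub is short enough when a + b ≤ d − 2. In [2] this is expressed by saying that for *some* division of the distance budget, *both* ends are close. That is not a covering constraint, and the linear program serves to select the division. However, for non-negative integers a and b,

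$$a+b\le d-2 \iff \big(a<i \ \text{ or }\ b<j\big)\ \text{ for all integers } i,j\ge 0 \text{ with } i+j=d-1 .$$

So it is equivalent to ask that for *every* division, *at least one* end is close. This is already a list of covering constraints, and no division has to be selected.

The equivalence itself is standard: it underlies the order encoding of linear inequalities in satisfiability [6]. The hub, with its factor of 3, and the use of Hitting Set over the missing edges are taken from [2]. Our contribution is the explicit instance in Definition 3.2, which handles one-edge routes and hub routes together.

## 2 Preliminaries

Throughout, dist(u,v) is the distance from u to v in the *input* graph G, and may be infinite. In an undirected graph, an edge {x,y} may be written as either (x,y) or (y,x). It satisfies a condition if at least one of these orientations does.

A shortest path has fewer than n edges, so we lower any requirement exceeding n − 1 to n − 1. We also discard the pairs whose requirement already holds in G, and call the remaining pairs *unsatisfied*. Neither step changes the feasible solutions or increases k or d_max. If no pair is unsatisfied we output the empty set, so assume OPT ≥ 1.

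A set H *hits* a family of sets if it intersects each of them. The *greedy algorithm* builds such an H by repeatedly picking an element that lies in the most sets not yet hit. We include its classical analysis [3, 5].

**Lemma 2.1** *If a family of m ≥ 1 sets can be hit by τ elements, then the greedy algorithm picks at most 1 + τ ln m elements.*

**Proof.** At each step, one of the τ elements lies in at least a 1/τ fraction of the remaining sets. After t steps, at most m(1 − 1/τ)^t ≤ m·e^(−t/τ) sets remain. This is less than 1 once t > τ ln m. □

## 3 The Diameter-d Problem and Its Pairwise Version

**Theorem 3.1** *For directed or undirected graphs with unit costs and unit lengths, Pairwise Diameter has a deterministic polynomial-time algorithm with approximation ratio at most*

$$\min\{\,3+3\ln (k\,d_{\max}),\ \ 3+9\ln n\,\}.$$

*In particular, Diameter-d has an O(log n)-approximation algorithm for every d.*

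We define a family of sets of missing edges and prove two facts about it. Every feasible solution hits the family, and every hitting set extends to a feasible solution at most three times as large.

### 3.1 The Hitting Set Instance

**Definition 3.2 (Threshold Sets)** Let (u,v) be an unsatisfied pair, and let i, j ≥ 0 be integers with i + 1 + j = d(u,v). The *threshold set* S_i(u,v) consists of the missing edges (x,y) that satisfy at least one of the following:

- **(A)** dist(u,x) < i;
- **(B)** dist(y,v) < j;
- **(C)** dist(u,x) = i and dist(y,v) = j.

**Lemma 3.3** *Every feasible solution F hits all threshold sets.*

**Proof.** Fix S_i(u,v), and take a path from u to v in G + F with at most d(u,v) = i + 1 + j edges. The pair is unsatisfied, so the path uses an edge of F. Let (x,y) be the first such edge and (x′,y′) the last, both oriented along the path. The initial segment from u to x and the final segment from y′ to v lie in G.

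If (x,y) satisfies (A) or (x′,y′) satisfies (B), we are done. Otherwise dist(u,x) ≥ i and dist(y′,v) ≥ j, so the two segments have at least i and at least j edges. This leaves room for only one more edge on the path. Hence both inequalities are equalities, (x,y) = (x′,y′), and this edge satisfies (C). □

### 3.2 From a Hitting Set to a Network

Fix any vertex s as the hub. Given a set H of missing edges, form H* by adding to H the edges (x,s) and (s,y) for every (x,y) ∈ H, omitting loops and edges of G. In an undirected graph, both orientations of an edge contribute the same two edges. Thus |H*| ≤ 3|H| in either case.

**Lemma 3.4** *If H hits all threshold sets, then H\* is feasible.*

**Proof.** Fix an unsatisfied pair (u,v), write d = d(u,v), and put

$$i=\min\Big\{\,d-1,\ \min_{(x,y)\in H}\operatorname{dist}(u,x)\Big\},\qquad j=d-1-i .$$

Since H intersects S_i(u,v), some (x,y) ∈ H satisfies (A), (B) or (C). The choice of i rules out (A).

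If (C) holds, the walk u ⇝ x → y ⇝ v has length i + 1 + j = d.

If (B) holds, then j > 0, so i < d − 1. Hence i = dist(u,x′) for some (x′,y′) ∈ H. Consider the walk u ⇝ x′ → s → y ⇝ v, skipping any step from s to itself. It lies in G + H* and has length at most i + 2 + (j − 1) = d. □

### 3.3 The Algorithm

**Algorithm:** Compute all distances in G and list the threshold sets. Find a hitting set H greedily, and output H*.

**Proof of Theorem 3.1.** Each unsatisfied pair contributes d(u,v) ≤ n − 1 threshold sets, so their number m is at most min{k·d_max, n³}. There are fewer than n² missing edges, so the algorithm runs in polynomial time. Its output is feasible by Lemma 3.4. By Lemma 3.3 the threshold sets can be hit by OPT edges, and Lemma 2.1 gives

$$|H^*|\le 3|H|\le 3(1+\mathrm{OPT}\cdot\ln m)\le (3+3\ln m)\,\mathrm{OPT}. \qquad\square$$

The following refinement is not needed for the theorem.

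**Remark 3.5** At the price of solving a linear program, the ratio can be made 3 + 6 ln(2k), independent of both n and d_max. The idea is to select one threshold per pair from a fractional solution, as in [2, Section 3.1.3].

Compute non-negative weights z on the missing edges, of minimum total, such that every threshold set has weight at least 1. By Lemma 3.3 the total is at most OPT.

Fix an unsatisfied pair (u,v) with requirement d. Write S_i(u,v) = A_i ∪ B_i, where A_i consists of the missing edges satisfying (A), and B_i of those satisfying (B) or (C). Since A_0 is empty, there is a largest i ≤ d − 1 with z(A_i) < 1/2. Keep the set B_i and, if i < d − 1, also keep A_{i+1}. Each kept set has weight at least 1/2, and at most 2k sets are kept over all pairs.

Suppose H hits the kept sets. For each pair, H then contains an edge satisfying (B) or (C) at the selected index i. In case (B) we have i < d − 1, so H also intersects A_{i+1} and contains an edge (x′,y′) with dist(u,x′) ≤ i. The two walks in the proof of Lemma 3.4 now show that H* is feasible.

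By averaging with respect to z, every non-empty subfamily of the kept sets has an edge lying in at least a 1/(2·OPT) fraction of its members. The calculation in Lemma 2.1 then bounds the greedy solution by |H| ≤ 1 + 2·OPT·ln(2k). Multiplying by 3 gives the stated ratio.
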